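# Higher-Order Upper Bounds with Optimal Error for the Expectation of a Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract** For a random vector in a $d$-dimensional simplex, Dokov and Morton bound the expectation of a convex function by a decreasing sequence whose $n$-th term needs moments of degree at most $n$ and $\binom{n+d}{d}$ function values. Their worst-case error has order $n^{-1/2}$ for Lipschitz functions and $n^{-1}$ for functions with Lipschitz gradient. We construct a nonincreasing sequence of upper bounds that needs no more moments and no more function values. On the standard simplex its two worst-case errors have orders $\sqrt{\min\{n,d\}}/n$ and $\min\{n,d\}/n^2$. For all $n$ and $d$, these errors are optimal up to absolute constants among all upper bounds based on the same moments. If the distribution has a bounded density, the error is $O(n^{-2})$ for every convex function. Analogous results hold on hyper-rectangles. For functions with Lipschitz gradient on a standard simplex of fixed dimension, we also find the exact asymptotic error of the best bound with fixed nodes and nonnegative polynomial weights, when monotonicity in $n$ is not required.

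## 1 Introduction

This paper asks how closely $\mathbf Ef(\xi)$ can be bounded from above when $f$ is convex and only the moments of $\xi$ up to degree $n$ are used. In stochastic programming $f$ depends on a decision. It is therefore desirable that the bound come from one discrete distribution that is valid for all convex $f$. The atoms should lie in the given domain of $\xi$, because a recourse function may be infinite outside it.

The first-order bounds of this type are due to Edmundson [5], Madansky [14] and Frauendorfer [7]; see [15] for a recent survey. Dokov and Morton [3] obtain bounds $EM_n$ of every order by taking expectations of Bernstein polynomials. Their main result is that $\mathbf Ef(\xi)\le EM_n\le EM_{n-1}$ on simplices and hyper-rectangles. The convergence is slow. For a convex quadratic the error is exactly proportional to $1/n$. For $f(\xi)=|\xi-1/2|$ on $[0,1]$ and $\xi\equiv1/2$, it is asymptotic to $(2\pi n)^{-1/2}$.

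Faster rates are known if some requirements are dropped. The minimax approach of Dupačová [4] maximizes $\mathbf Ef(\xi)$ over all distributions with the given moments. By Jackson's theorem, its error in fixed dimension is $O(n^{-1})$ for Lipschitz functions and $O(n^{-2})$ for functions with Lipschitz gradient. However, it requires solving a moment problem for each $f$. Positive polynomial kernels with such rates are known on the sphere [6, 16] and the simplex [18]. They do not reproduce affine functions, and so they do not majorize convex functions.

The closest work is univariate. Gavrea [8] found signed combinations of genuine Bernstein–Durrmeyer operators that are positive, reproduce affine functions and have variance $O(n^{-2})$. See Kopotun, Leviatan, Prymak and Shevchuk [12] for a full account, and Gavrea, Gonska and Kacsó [9] for discrete operators with the same rate. The rate in $n$ is thus already available on an interval, where it is optimal by Korovkin's theorem [13], and on hyper-rectangles by taking products. We know of no such operators on higher-dimensional simplices, and of no monotone sequence of discrete bounds with this rate in any dimension.

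Our main result, Theorem 3, supplies both. It retains the validity and monotonicity of $EM_n$ and its limits on moments and function evaluations. It replaces the variance factor $1/n$ by $O(\min\{n,d\}/n^2)$. Theorem 6 shows that on the standard simplex even the exact minimax bound improves on the resulting worst-case errors by at most an absolute factor. Theorem 7 finds the best asymptotic constant for smooth functions among bounds of the Dokov–Morton form, without the monotonicity requirement.

We borrow from [8, 12] the idea of combining genuine Bernstein–Durrmeyer operators through a repeatedly integrated nonnegative polynomial. On the simplex these operators are due to Goodman and Sharma [10]. Our positivity proof uses an integral representation akin to the product formulas in [11, 20], and Theorem 7 starts from a spherical kernel of Newman–Shapiro type [16].

Section 2 develops the bounds on a simplex, and Section 3 treats hyper-rectangles. Section 4 proves optimality, Section 5 gives the consequence for stochastic programs, and Section 6 is a summary.

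## 2 The Simplicial Case

Barycentric coordinates identify any $d$-simplex, $d\ge1$, with the standard simplex
$$\Delta=\{x\in\mathbf R^{d+1}:x\ge0,\ x_1+\dots+x_{d+1}=1\}.$$
Let $\pi$ be the uniform distribution on $\Delta$, let $\Pi_n$ be the polynomials on $\Delta$ of total degree at most $n$, and let $|\cdot|$ be the Euclidean norm. A real-valued convex function on $\Delta$ is bounded and Borel. We write $\operatorname{osc}f=\sup f-\inf f$.

A *kernel of degree $n$* is a family of probability measures $K(x,\cdot)$ on $\Delta$, $x\in\Delta$, such that $Kf(x)=\int f(z)K(x,dz)$ belongs to $\Pi_n$ for every bounded Borel $f$. It is *unbiased* if $Kf=f$ for affine $f$. Jensen's inequality then gives $Kf\ge f$ for convex $f$. A *rule* is an unbiased kernel with finitely many nodes:
$$Rf(x)=\sum_iw_i(x)f(z_i),\qquad z_i\in\Delta,\quad w_i\in\Pi_n,\quad w_i\ge0.$$
Each rule yields the bound $\mathbf Ef(\xi)\le\sum_i\mathbf E[w_i(\xi)]f(z_i)$, whose probabilities are linear in the moments of degree at most $n$.

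Put $\Sigma(x)=\operatorname{diag}(x)-xx^\top$. We say that a positive operator $K$ fixing affine functions has *variance factor* $\lambda$ if, entrywise,
$$K(xx^\top)=xx^\top+\lambda\Sigma(x).$$
Equivalently, $K\Sigma=(1-\lambda)\Sigma$. Hence $0\le\lambda\le1$, and the factor of a composition is at most the sum of the factors. The Bernstein rule
$$B_nf(x)=\sum_{|\alpha|=n}\binom n\alpha x^\alpha f(\alpha/n)$$
has factor $1/n$. Here $|\alpha|$ denotes the sum of the entries of a multi-index. For convex $f$, the proof of [3, Theorem 4] shows that $B_{n+1}f\le B_nf$.

### 2.1 A kernel with small variance

Let $Y_\alpha$ have the Dirichlet distribution with parameter $\alpha$ on the face of $\Delta$ determined by the support of $\alpha$. The Goodman–Sharma kernel is
$$U_kf(x)=\sum_{|\alpha|=k}\binom k\alpha x^\alpha\,\mathbf Ef(Y_\alpha).$$
In terms of rising factorials, $\mathbf EY_\alpha^\gamma=\prod_i(\alpha_i)_{\gamma_i}/(k)_{|\gamma|}$. Together with the multinomial moments, this shows that $U_k$ is unbiased, maps every $\Pi_m$ into itself, and has variance factor $2/(k+1)$.

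Fix an even $N\ge2d+2$ and put $l=N/2-d$. The Jacobi polynomial
$$F(y)={}_2F_1(-l,l+2d+1;2d+1;y)$$
is orthogonal to all polynomials of lower degree for the weight $y^{2d}$ on $[0,1]$. Let $0<y_1<\dots<y_l<1$ be its zeros, and define
$$q(y)=\frac{F(y)}{y-y_1},\qquad h(v)=v^dq(1-v)^2=\sum_{j=0}^{N-d-2}h_jv^j,$$
$$c_j=\frac{h_j\,(j!)^2}{(j+d)!\,(j+d+1)!},\qquad a=\sum_jc_j,\qquad K_N=\frac1a\sum_jc_jU_{j+d+1}.\tag{1}$$
The coefficients $c_j$ can be negative, so the positivity of $K_N$ requires proof.

**Lemma 1** *We have $a>0$, and $K_N$ is an unbiased kernel of degree $N$ that maps every $\Pi_m$ into itself. Its variance factor is at most $16(2d+1)/N^2$. For every bounded Borel $g\ge0$,*
$$\int K_Ng\,d\pi\ge\Big(1-\frac{8d(d+1)(2d+1)}{N^2}\Big)\int g\,d\pi.\tag{2}$$

**Proof.** *The smallest zero.* Put $A=l(l+2d+1)$. The coefficients of $y$ and $y^2$ in $F(y)=\prod_i(1-y/y_i)$ give
$$\sum_iy_i^{-1}=\frac A{2d+1},\qquad\sum_{i\ne k}(y_iy_k)^{-1}=\frac{A(A-2d-2)}{(2d+1)(2d+2)}.$$
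Therefore
$$\frac1{y_1}\ge\frac{\sum_i y_i^{-2}}{\sum_i y_i^{-1}}=1+\frac A{(2d+1)(2d+2)}\ge\frac{(l+d)^2}{(2d+1)(2d+2)}=\frac{N^2}{8(d+1)(2d+1)}.\tag{3}$$

*Normalization and variance.* By the beta integral,
$$a=\frac1{(d-1)!\,d!}\int_0^1\!\!\int_0^1h(rt)(1-r)^{d-1}(1-t)^d\,dr\,dt.\tag{4}$$
Substitute $v=rt$ and then $t=v+(1-v)u$. This gives $a=\int_0^1h\rho\,dv$, where
$$v^d\rho(v)=(1-v)^{2d}\psi(v),\qquad\psi(v)=\int_0^1\frac{u^{d-1}(1-u)^d}{(d-1)!\,d!}\Big(\frac v{v+(1-v)u}\Big)^ddu.$$
In particular $a>0$. The function $\psi$ is increasing, and $\psi(1)=1/(2d)!$.

Apply Chebyshev's integral inequality to the oppositely ordered functions $\psi(v)$ and $1-v$, with weight $q(1-v)^2(1-v)^{2d}$. We obtain
$$\frac1a\int_0^1(1-v)h\rho\,dv\le\frac{\int_0^1y\,q(y)^2y^{2d}dy}{\int_0^1q(y)^2y^{2d}dy}=y_1,\tag{5}$$
where the equality holds because $F=(y-y_1)q$ is orthogonal to $q$.

By (1), $K_N$ fixes affine functions, preserves each $\Pi_m$, and has range in $\Pi_N$. Also $K_N\Sigma=(1-\lambda)\Sigma$, where $a\lambda=\sum_j2c_j/(j+d+2)$. This sum equals the right side of (4) with the extra factor $2(1-t)/(d+1)$ in the integrand. Since $1-t\le1-rt$, (5) and (3) give
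$$\lambda\le\frac{2y_1}{d+1}\le\frac{16(2d+1)}{N^2}.$$

*Positivity.* Let $S\subseteq\{1,\dots,d+1\}$ have $s\ge1$ elements, let $\Delta_S$ be the corresponding face, and put $x_S=\prod_{i\in S}x_i$. On $\Delta_S$, let $dy$ be Lebesgue measure in $s-1$ of the coordinates, or a unit mass if $s=1$. The terms of $U_k$ in which $\alpha$ has support $S$ contribute the density
$$k!\,(k-1)!\;x_S\sum_{\gamma\in\mathbf Z_+^S,\ |\gamma|=k-s}\ \prod_{i\in S}\frac{(x_iy_i)^{\gamma_i}}{\gamma_i!\,(\gamma_i+1)!}.\tag{6}$$

Let $\zeta_i$ be independent and uniform on the complex unit disc, and set
$$V=\Big|\sum_{i\in S}\sqrt{x_iy_i}\,\zeta_i\Big|^2.$$
The Cauchy–Schwarz inequality gives $0\le V\le1$. The moment $\mathbf E\zeta_i^b\bar\zeta_i^{\,c}$ is $1/(b+1)$ if $b=c$ and zero otherwise. Expanding $V^{k-s}$ therefore shows that (6) equals
$$\frac{k!\,(k-1)!}{((k-s)!)^2}\,x_S\,\mathbf EV^{k-s}.$$

The operator $Jg(v)=\int_0^vg(u)\ln(v/u)\,du$ preserves nonnegativity on $[0,1]$ and sends $v^j$ to $v^{j+1}/(j+1)^2$. Consequently, with $r=d+1-s$, the density of $K_N(x,\cdot)$ on $\Delta_S$ is
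$$k_S(x,y)=\frac{x_S}a\,\mathbf E\sum_jh_j\frac{(j!)^2}{((j+r)!)^2}V^{j+r}=\frac{x_S}a\,\mathbf E\,(J^rh)(V)\ge0.\tag{7}$$

*Inequality (2).* By positivity we may assume that $g$ vanishes on the relative boundary of $\Delta$. Each $\binom k\alpha x^\alpha$ has $\pi$-integral $k!\,d!/(k+d)!$. The Dirichlet densities with $|\alpha|=k$ and full support sum to the constant $(k-1)!/(k-d-1)!$. As $d\pi=d!\,dy$, it follows that
$$\int U_kg\,d\pi=\frac{k!\,(k-1)!}{(k+d)!\,(k-d-1)!}\int g\,d\pi.$$
Thus $\int K_Ng\,d\pi=\theta\int g\,d\pi$, where
$$a\theta=\sum_j\frac{h_j\,j!}{(j+2d+1)!}=\int_0^1h(v)\frac{(1-v)^{2d}}{(2d)!}\,dv\ge\int_0^1v^dh\rho\,dv.$$
Now $v^d\ge1-d(1-v)$ and (5) give $\theta\ge1-dy_1$. Inequality (3) finishes the proof. ■

To pass to finitely many nodes we use the Richter–Tchakaloff theorem [17]. It states that on an $m$-dimensional space of integrable functions, integration against a finite positive measure agrees with integration against a positive measure with at most $m$ atoms. The atoms may be chosen in any set of full measure.

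**Lemma 2** *There is a rule $\widetilde K_N$ of degree $N$, with at most $\binom{3N/2+d}{d}$ nodes, that agrees with $K_N$ on $\Pi_{N/2}$.*

**Proof.** By (6), $k_S(x,y)$ has degree at most $N$ in $x$ and at most $N-s$ in $y$. On each face $\Delta_S$, replace $dy$ by a positive measure with at most $\binom{3N/2-1}{s-1}$ atoms that is exact up to degree $3N/2-s$. The weights are nonnegative by (7), and the action on $\Pi_{N/2}$ is unchanged. By Vandermonde's identity, the number of nodes is at most
$$\sum_{s=1}^{d+1}\binom{d+1}s\binom{3N/2-1}{s-1}=\binom{3N/2+d}d.\qquad■$$

### 2.2 A monotone sequence of bounds

Lemma 2 gives no ordering among the rules $\widetilde K_N$. We create one by applying kernels of higher degree to the weights of each rule. This changes neither the nodes nor the degree.

For $j\ge0$ let $N_j=2^j\cdot16(2d+1)$. By Lemma 1, $K_{N_j}$ has variance factor at most $N_0/N_j^2$. On each $\Pi_m$, with the maximum norm, $K_{N_j}$ is a contraction, and Taylor's theorem gives $\|K_{N_j}-I\|=O(4^{-j})$. Hence
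$$T_jp=\lim_{k\to\infty}K_{N_k}\cdots K_{N_{j+1}}K_{N_j}\,p$$
exists for every polynomial $p$. The operator $T_j$ is positive, fixes affine functions, preserves each $\Pi_m$, and satisfies $T_j=T_{j+1}K_{N_j}$. Its variance factor is at most $4N_0/(3N_j^2)$.

For $j\ge1$ put $M_j=T_{j+1}\widetilde K_{N_j}$. This is a rule of degree $N_j$ with the same nodes as $\widetilde K_{N_j}$, and
$$M_jp=T_jp\qquad\text{for }p\in\Pi_{N_{j-1}}.\tag{8}$$
Finally, define
$$R_n=\begin{cases}T_1B_{\min\{n,N_0\}},&1\le n<3N_0,\\ M_j,&3N_{j-1}\le n<3N_j,\quad j\ge1,\end{cases}\qquad\kappa_{n,d}=\min\Big\{\frac4n,\frac{192(2d+1)}{n^2}\Big\}.$$

Transfer these rules to a $d$-simplex $\Xi=co\{u^1,\dots,u^{d+1}\}$ by its barycentric coordinates $x_i(\xi)$, and set
$$UB_n=\mathbf ER_nf(\xi),\qquad\sigma^2=\mathbf E\sum_ix_i(\xi)\,|u^i-\xi|^2.$$
We always have $\sigma\le\operatorname{diam}\Xi$, and $\sigma\le1$ when $\Xi=\Delta$.

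**Theorem 3** *Let $\xi$ be a random vector in a $d$-simplex $\Xi$, let $f:\Xi\to\mathbf R$ be convex, and let $n\ge1$.*

*(a) $UB_n$ is the expectation of $f$ under a distribution on at most $\binom{n+d}d$ points of $\Xi$. The points depend only on $\Xi$ and $n$. The probabilities do not depend on $f$ and are linear in the moments of $\xi$ of total degree at most $n$.*

*(b) $\mathbf Ef(\xi)\le UB_{n+1}\le UB_n$.*

*(c) If $f$ is $L$-Lipschitz, then $UB_n-\mathbf Ef(\xi)\le L\sigma\sqrt{\kappa_{n,d}}$. If $f$ has an $L$-Lipschitz gradient, then $UB_n-\mathbf Ef(\xi)\le L\sigma^2\kappa_{n,d}/2$.*

*(d) If $\xi$ has a density bounded by $H$ with respect to the uniform distribution on $\Xi$, and $n\ge48(2d+1)$, then*
$$UB_n-\mathbf Ef(\xi)\le2d(d+1)\,\kappa_{n,d}\,H\operatorname{osc}f.$$

**Proof.** (a) The rule $M_j$ has degree $N_j\le3N_{j-1}$ and at most $\binom{3N_{j-1}+d}d$ nodes. The rule $T_1B_m$ has the degree and nodes of $B_m$.

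(b) Since $R_n$ is a rule, $R_nf\ge f$. The polynomial $p=\widetilde K_{N_j}f$ belongs to $\Pi_{N_j}$ and majorizes $f$. Positivity and (8) give
$$M_{j+1}f\le M_{j+1}p=T_{j+1}p=M_jf.$$
The same argument with $p=B_{N_0}f$ gives $M_1f\le T_1B_{N_0}f$. Also $T_1B_{m+1}f\le T_1B_mf$, because $T_1$ is positive. Hence $R_{n+1}f\le R_nf$ for every $n$.

(c) Let $\lambda$ be the variance factor of $R_n$. If $n<3N_0$, then
$$\lambda\le\frac3n+\frac1{3N_0}\le\frac4n\le\frac{12N_0}{n^2}.$$
If $3N_{j-1}\le n<3N_j$, then
$$\lambda\le\frac{4N_0}{3N_j^2}\le\frac{12N_0}{n^2}\le\frac4n.$$
In both cases $\lambda\le\kappa_{n,d}$.

Given $\xi$, draw $Z$ from $R_n(\xi,\cdot)$. Then $UB_n=\mathbf Ef(Z)$, $\mathbf E[Z\mid\xi]=\xi$ and $\mathbf E|Z-\xi|^2=\lambda\sigma^2$. The first estimate follows from the Cauchy–Schwarz inequality. The second follows from
$$f(Z)\le f(\xi)+\nabla f(\xi)\cdot(Z-\xi)+L|Z-\xi|^2/2.$$

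(d) Here $R_n=M_j$ for some $j\ge1$. The polynomial $p=K_{N_{j-1}}f$ majorizes $f$, so (8) gives $R_nf\le T_jK_{N_{j-1}}f$. Let $g=\sup f-f$. Apply (2) successively for $N_{j-1},N_j,\dots$ and pass to the limit. This yields
$$\int T_jK_{N_{j-1}}g\,d\pi\ge(1-\delta)\int g\,d\pi,\qquad\delta=\frac43\cdot\frac{8d(d+1)(2d+1)}{N_{j-1}^2}.$$
(The inequality is trivial if $\delta\ge1$.) Thus $\int(R_nf-f)\,d\pi\le\delta\operatorname{osc}f$. Since $n<6N_{j-1}$, we have $\delta\le2d(d+1)\kappa_{n,d}$. Finally, $R_nf-f\ge0$, so its expectation is at most $H$ times its $\pi$-integral. ■

Part (d) assumes no smoothness, so it covers piecewise linear recourse functions. For comparison, if $f=|\cdot|^2/2$ then $EM_n-\mathbf Ef(\xi)=\sigma^2/(2n)$ for every distribution.

The nodes and weight polynomials need to be computed only once for each $n$ and $d$. The sequence $UB_n$ is constant between consecutive thresholds $3N_j$. We have not optimized the constants, and $\kappa_{n,d}<1/n$ only when $n>192(2d+1)$. Nor do we claim that $UB_n\le EM_n$ for every $f$ and $n$. If that property is wanted, $\min\{UB_n,EM_n\}$ has it and satisfies (b)–(d), using at most $2\binom{n+d}d$ evaluations.

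## 3 The Hyper-rectangular Case

Let $\Xi=\times_{k=1}^d[a_k,b_k]$ with $a_k<b_k$. Let $R_n^{(k)}$ be the univariate rule of Section 2 acting on the $k$-th variable, and put
$$UB_n^{rec}=\mathbf E\,R_n^{(1)}\cdots R_n^{(d)}f(\xi),\qquad\sigma^2=\sum_k\mathbf E(\xi_k-a_k)(b_k-\xi_k).$$
Like the rectangular bound of [3], this uses at most $(n+1)^d$ function values and the cross-moments of degree at most $n$ in each variable. The components of $\xi$ may be dependent.

**Theorem 4** *Let $\xi$ be a random vector in the hyper-rectangle $\Xi$, and let $f:\Xi\to\mathbf R$ be convex. Then parts (b) and (c) of Theorem 3 hold for $UB_n^{rec}$, with $\kappa_{n,1}=\min\{4/n,576/n^2\}$ in place of $\kappa_{n,d}$. If $\xi$ has a density bounded by $H$ with respect to the uniform distribution and $n\ge144$, then*
$$UB_n^{rec}-\mathbf Ef(\xi)\le4d\,\kappa_{n,1}H\operatorname{osc}f.$$

**Proof.** Rules acting on different variables commute. Those acting on variables other than the $k$-th preserve convexity in the $k$-th variable and do not increase oscillation. We may therefore replace $R_n^{(k)}$ by $R_{n+1}^{(k)}$, or by the identity, one factor at a time. This proves (b).

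The product rule is unbiased and has $\mathbf E|Z-\xi|^2\le\kappa_{n,1}\sigma^2$, which gives (c). For the last claim, write
$$R_n^{(1)}\cdots R_n^{(d)}f-f=\sum_k(R_n^{(k)}g_k-g_k),\qquad g_k=R_n^{(1)}\cdots R_n^{(k-1)}f.$$
Each summand is nonnegative. By Theorem 3(d) in the $k$-th variable, its uniform average is at most $4\kappa_{n,1}\operatorname{osc}f$. ■

The product construction applies equally to products of simplices. Up to affine equivalence, no other polytope admits a rule. Indeed, splitting each node among the vertices would produce polynomial barycentric coordinates, and Baumbach and Winter [1, Theorem 1.2] show that these exist only on such products.

## 4 Optimality of the Bounds

### 4.1 The order of the error

Suppose two distributions share the prescribed moments. Any valid upper bound computed from $f$ and those moments is at least the larger of the two expectations. Its error under the other distribution is then at least their difference. We construct such pairs using the following univariate estimate.

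**Lemma 5** *Let $1\le k\le n$. If the polynomial $P$ has degree at most $n$ and is divisible by $t^k$, then $\max_{|t|\le1}\big||t|-P(t)\big|\ge k/(44n)$.*

**Proof.** Call the maximum $\varepsilon$. Passing to the even part of $P$, we may assume that $P$ is divisible by $t^{l+1}$, where $l=\max\{k-1,1\}\ge k/2$.

The function $g(\theta)=P(\sin\theta)/\theta$ is entire, of exponential type at most $n$, and vanishes to order at least $l$ at zero. On the real line $|g(\theta)|\le1+\varepsilon/|\theta|$, so $G=\sup_{\mathbf R}|g|$ is finite. Bernstein's inequality [2, Chapter 11] gives $\sup_{\mathbf R}|g^{(l)}|\le n^lG$. Hence
$$|g(\theta)|\le G\,(en|\theta|/l)^l\le G/4\qquad\text{for }|\theta|\le\theta_0=\frac l{4en}.$$
It follows that $G\le1+\varepsilon/\theta_0$, and therefore
$$\sin\theta_0-\varepsilon\le\theta_0g(\theta_0)\le(\theta_0+\varepsilon)/4.$$
Since $\sin\theta_0\ge7\theta_0/8$, we get $\varepsilon\ge\theta_0/2\ge k/(44n)$. ■

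**Theorem 6** *Let $n,d\ge1$ and $\delta=\sqrt{\min\{n,d\}}/(12000\,n)$. There are distributions $\mu_+$ and $\mu_-$ on $\Delta$ with equal moments of total degree at most $n$, a convex 1-Lipschitz function $f$, and a convex function $g$ with 1-Lipschitz gradient, such that*
$$\int f\,d(\mu_+-\mu_-)\ge\delta,\qquad\int g\,d(\mu_+-\mu_-)\ge\delta^2/2.$$
*The same holds on $[-1,1]^d$, for moments of degree at most $n$ in each variable, with $\delta=\sqrt d/(44n)$.*

**Proof.** Let $m=\lceil\min\{n,d\}/2\rceil$ and $k=\lfloor m/64\rfloor+1\le n$. Embed $[-1,1]^m$ in $\Delta$ by
$$x_{2i-1}(y)=\frac{1+y_i}{2m},\qquad x_{2i}(y)=\frac{1-y_i}{2m},$$
with all remaining coordinates zero. For $s\in\{-1,1\}^m$, the linear function $\ell_s(x)=(2m)^{-1/2}\sum_is_i(x_{2i-1}-x_{2i})$ is 1-Lipschitz, and $\ell_s(x(y))=s\cdot y/(m\sqrt{2m})$.

Suppose first that $m\ge64$. Let $\mathcal C\subset\{-1,1\}^m$ be a maximal set with $|s\cdot s'|\le m/2$ for distinct members. By maximality and Hoeffding's inequality, $|\mathcal C|\ge e^{m/8}/2$. The polynomials of degree less than $k$ on $\{-1,1\}^m$ form a space of dimension
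$$\sum_{i\le m/64}\binom mi\le(64e)^{m/64}<e^{m/8}/2.$$
So some nonzero $\phi:\mathcal C\to\mathbf R$ is orthogonal to all of them. Scale $\phi$ so that its positive and negative parts each sum to one, and let
$$f=\max_{\phi(s)>0}|\ell_s|.$$
For each $s\in\mathcal C$, $f(x(ts))$ is a constant times $|t|/\sqrt{2m}$. The constant is $1$ if $\phi(s)>0$ and at most $1/2$ otherwise. Thus
$$\sum_s\phi(s)f(x(ts))=\beta|t|,\qquad\beta\ge\frac1{2\sqrt{2m}}.$$
For $p\in\Pi_n$, the polynomial $P(t)=\sum_s\phi(s)p(x(ts))$ is divisible by $t^k$, and
$$\big|\beta|t|-P(t)\big|\le2\|f-p\|_\infty\qquad\text{for }|t|\le1.$$

If $m<64$, then $k=1$. The last two conclusions hold with $f=|\ell_s|$ for any $s$, $P(t)=p(x(ts))-p(x(0))$ and $\beta=1/\sqrt{2m}$.

In either case, Lemma 5 gives
$$2\inf_{p\in\Pi_n}\|f-p\|_\infty\ge\frac{\beta k}{44n}\ge\frac{\sqrt{2m}}{11264\,n}\ge\delta.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation two that annihilates $\Pi_n$ and gives $f$ an integral of at least $\delta$. Its positive and negative parts are the required distributions.

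On $[-1,1]$, Lemma 5 applied to $p-p(0)$ and the same duality give two distributions whose moments agree up to degree $n$ and whose expectations of $|t|$ differ by at least $1/(44n)$. For the cube, take their $d$-fold products and $f(\xi)=d^{-1/2}\sum_i|\xi_i|$.

On either domain $f$ is convex and 1-Lipschitz on the whole ambient space. Its Moreau envelope $f_\delta(x)=\min_y\{f(y)+|x-y|^2/(2\delta)\}$ is convex, has a $(1/\delta)$-Lipschitz gradient, and satisfies $f-\delta/2\le f_\delta\le f$. Take $g=\delta f_\delta$. ■

Since $\kappa_{n,d}\le576\min\{n,d\}/n^2$, the worst-case errors in Theorem 3(c) are optimal on $\Delta$ up to absolute constants. The same is true of the corresponding errors in Theorem 4 on $[-1,1]^d$, where $\sigma^2\le d$. In particular, the simplicial bounds of [3] have optimal order when $n=O(d)$ and fail to have it when $n/d\to\infty$.

### 4.2 The asymptotic constant

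For a rule $R$ on $\Delta$, let $e(R)$ be the supremum of $\mathbf ERf(\xi)-\mathbf Ef(\xi)$ over all distributions and all convex $f$ with 1-Lipschitz gradient. The proof of Theorem 3(c), together with the choice $f=|\cdot|^2/2$, shows that
$$2e(R)=\max_{x\in\Delta}\sum_iw_i(x)|z_i-x|^2.$$
Let $e_n$ be the infimum of $e(R)$ over rules of degree $n$ with any finite number of nodes. For comparison, $e(B_n)=d/(2(d+1)n)$.

**Theorem 7** *Fix $d\ge1$, and let $\jmath$ be the first positive zero of the Bessel function $J_{d/2-1}$. Then*
$$\lim_{n\to\infty}n^2e_n=\frac{2\jmath^2}{d+1}.$$

**Proof.** Squares and square roots of vectors are taken coordinatewise, so $u\mapsto u^2$ maps the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$ onto $\Delta$. If $u$ is uniform on the sphere and $v$ is a unit vector, then $u\cdot v$ has density proportional to $(1-t^2)^{d/2-1}$. Let $Q_l$ be the orthonormal polynomials for this weight, and let $t_l$ be the largest zero of $Q_l$. We use two classical facts [19, Sections 8.1 and 15.3]:

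- $1-t_l^2\sim\jmath^2/l^2$ as $l\to\infty$;
- the Gauss quadrature weight at a zero $t$ of $Q_l$ is $(2l+d-1)/\big((1-t^2)Q_l'(t)^2\big)$.

*Lower bound.* If $P$ is a polynomial of degree at most $2l-2$ that is nonnegative on $\mathbf S^d$, then for every unit vector $v$,
$$\int|u-v|^2P(u)\,du\ge2(1-t_l)\int P(u)\,du.\tag{9}$$
To see this, average $P$ over the orthogonal maps fixing $v$ and apply Gauss quadrature in $u\cdot v$.

Let $R$ be a rule of degree $n$. By Theorem 3 it suffices to consider rules with $e(R)=O(n^{-2})$. Put $m=\lceil\sqrt n\rceil$, $v_i=\sqrt{z_i}$, $o=(1,\dots,1)/\sqrt{d+1}$, and
$$\chi_v(u)=\Big(\frac{1+u\cdot v}2\Big)^m=\Big(1-\frac{|u-v|^2}4\Big)^m.$$
Let $\mu$ be the probability measure proportional to $\chi_o(u)\,du$. Apply (9) with $v=v_i$ and $P(u)=w_i(u^2)\chi_{v_i}(u)\chi_o(u)$, and sum over $i$:
$$\int\sum_iw_i(u^2)\chi_{v_i}(u)|u-v_i|^2d\mu\ge2(1-t_{n+m+1})\int\sum_iw_i(u^2)\chi_{v_i}(u)\,d\mu.\tag{10}$$

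Fix a small $\eta>0$ and put $b=(d+1)^{-1/2}-\eta$. The complement of the cap $|u-o|\le\eta$ has $\mu$-measure exponentially small in $m$, hence $o(n^{-2})$. On the cap all coordinates of $u$ are at least $b$, so $|u^2-z_i|\ge b|u-v_i|$. If $|u-v_i|\le\eta$, the factor $b$ improves to $2b-\eta$. If $|u-v_i|>\eta$, then $\chi_{v_i}(u)\le1/4$ for large $n$. In both cases,
$$(2b-\eta)^2\chi_{v_i}(u)|u-v_i|^2\le|u^2-z_i|^2.$$

The left side of (10) is therefore at most $2e(R)/(2b-\eta)^2+o(n^{-2})$. On the cap, Bernoulli's inequality bounds the integrand on the right from below by $1-m\,e(R)/(2b^2)=1-o(1)$. Hence $\liminf2n^2e_n\ge(2b-\eta)^2\jmath^2$. Letting $\eta\to0$ proves the lower bound.

*Upper bound, step 1: a kernel with the right second moment.* Fix $\eta\in(0,1/2)$ and an integer $r\ge2$, and let $n$ be large. Let $N$ be the largest even integer not exceeding $\eta n$, and put $l=n-N-r-1$. Below, $C$ denotes constants depending only on $d$ and $\eta$.

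Put $t_*=t_{l+2}$, $\varepsilon=1-t_*^2$ and $p(t)=Q_{l+2}(t)/(t^2-t_*^2)$. Given $x\in\Delta$, let $u=\sqrt x$. Draw $v\in\mathbf S^d$ with density proportional to $p(u\cdot v)^2$, and set $Y=v^2$. For bounded Borel $f$, the expectation $\mathbf Ef(Y)$ is a polynomial of degree at most $2l$ in $u$ that is even in each coordinate. Thus $Y$ defines a kernel of degree $l$.

Let $\tau=u\cdot v$. Orthogonality of $Q_{l+2}$ and $p$ gives $\mathbf E\tau^2=t_*^2$. In the Gauss quadrature of $p^2$ only the nodes $\pm t_*$ contribute, which gives
$$\mathbf E(\tau^2-t_*^2)^2=\frac{2t_*^2\,\varepsilon}{2l+d+3}.$$
So $\mathbf E(1-\tau^2)=\varepsilon\le Cn^{-2}$ and $\mathbf E(1-\tau^2)^2\le Cn^{-3}$.

Write $v=\tau u+\sqrt{1-\tau^2}\,\omega$, where $\omega$ is independent of $\tau$ and uniform on the unit sphere of $u^\perp$. Then $\mathbf E\omega_i^2=(1-x_i)/d$ and
$$Y_i-x_i=2\tau\sqrt{1-\tau^2}\,u_i\omega_i+(1-\tau^2)(\omega_i^2-x_i).$$
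Since $\omega$ is symmetric,
$$|\mathbf EY_i-x_i|\le\varepsilon,\qquad\mathbf E(Y_i-x_i)^2\le\frac{4\varepsilon\,x_i(1-x_i)}d+Cn^{-3}.\tag{11}$$
In particular, $\mathbf E|Y-x|^2\le4\varepsilon/(d+1)+Cn^{-3}$. It remains to remove the bias without leaving $\Delta$.

*Step 2: modification near the boundary.* Draw $W$ from $K_N(x,\cdot)$. Let $S$ be the set of indices seen in $r$ independent draws from the probability vector $x$. Take $Y$, $W$ and $S$ independent. Write $Y(S)=\sum_{i\in S}Y_i$, which is almost surely positive, and use the same notation for other vectors. Define $Z\in\Delta$ by
$$Z_i=W_i\quad(i\notin S),\qquad Z_i=\frac{W(S)}{Y(S)}\,Y_i\quad(i\in S).$$
This is a kernel of degree $l+N+r\le n$.

We have $|Z-Y|\le2\sum_{i\notin S}|W_i-Y_i|$ and $\mathbf P(i\notin S)=(1-x_i)^r$. Lemma 1 and (11) therefore give
$$\mathbf E|Z-Y|^2\le Cn^{-2}\sum_i(1-x_i)^r(x_i+n^{-1})\le Cn^{-2}(r^{-1}+n^{-1}).\tag{12}$$

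Because $W$ is unbiased, the bias $\beta(x)=\mathbf EZ-x$ has coordinates
$$\beta_i(x)=\sum_{A\ni i}\mathbf P(S=A)\,\mathbf EG_{i,A},\qquad G_{i,A}=\frac{x(A)Y_i}{Y(A)}-x_i.$$
These are polynomials of degree at most $r+l+1=n-N$, and they sum to zero. The term $A=\{i\}$ vanishes. For every other $A\ni i$, a union bound gives $\mathbf P(S=A)\le r^2x_i\,x(A)$. Moreover, $|G_{i,A}|\le|Y_i-x_i|+|Y(A)-x(A)|$ and
$$x(A)G_{i,A}=\big[x(A)Y_i-x_iY(A)\big]+\big[x(A)-Y(A)\big]G_{i,A}.$$
By (11), $x(A)\,|\mathbf EG_{i,A}|\le Cn^{-2}$. Hence
$$|\beta_i(x)|\le Cr^2n^{-2}x_i.\tag{13}$$

*Step 3: cancelling the bias.* Put $\gamma=n^{-1/2}$ and $\delta=n^{-5/4}$. By (13), for large $n$,
$$x-\frac{1-\gamma}{\gamma\delta}\,\beta(x)$$
is a probability vector for all $x\in\Delta$. Draw a vertex $X$ of $\Delta$ with these probabilities, independently of $W$, and set $Z'=(1-\delta)W+\delta X$. This is a kernel of degree $N+(n-N)=n$. Its bias is $-(1-\gamma)\beta/\gamma$, and $\mathbf E|Z'-x|^2\le Cn^{-2}$.

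Let $K$ be the kernel that uses $Z$ with probability $1-\gamma$ and $Z'$ with probability $\gamma$. It is unbiased and has degree $n$. By (11), (12) and Minkowski's inequality,
$$\limsup_{n\to\infty}\ n^2\max_x\int|z-x|^2K(x,dz)\le\Big(\frac{2\jmath}{(1-\eta)\sqrt{d+1}}+\sqrt{C/r}\Big)^2.\tag{14}$$

*Step 4: finitely many nodes.* Choose points $x^k\in\Delta$ that are unisolvent for $\Pi_n$, with Lagrange polynomials $L_k$. Then $K(x,\cdot)=\sum_kL_k(x)K(x^k,\cdot)$. With $\nu=\sum_kK(x^k,\cdot)$, we can therefore write $K(x,dz)=w(x,z)\nu(dz)$, where $w(\cdot,z)\in\Pi_n$. Testing on a countable dense set of $x$ shows that $w(\cdot,z)\ge0$ on $\Delta$ for $\nu$-almost every $z$.

Apply the Richter–Tchakaloff theorem to the functions $z\mapsto w(x^k,z)g(z)$, $g\in\Pi_2$. This gives a rule of degree $n$ that agrees with $K$ on $\Pi_2$. So the right side of (14) bounds $\limsup2n^2e_n$. Let $r\to\infty$ and then $\eta\to0$. ■

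We do not know whether this constant can be attained by a sequence that also satisfies parts (a) and (b) of Theorem 3.

## 5 A Convergence Result

In this section $x$ denotes a decision in a nonempty set $X$. Let $\xi$ take values in a simplex or hyper-rectangle $\Xi$, and let $f(x,\cdot)$ be real-valued and convex on $\Xi$ for each $x\in X$. Write $UB_n(x)$ for the bound of Theorem 3 or 4 applied to $f(x,\cdot)$, and consider
$$(P)\quad z^*=\inf_{x\in X}\mathbf Ef(x,\xi),\qquad\qquad(P_n)\quad z_n^*=\inf_{x\in X}UB_n(x).$$
Problem $(P_n)$ is a stochastic program with finitely many scenarios. Neither the scenarios nor their probabilities depend on $x$.

**Theorem 8** *Assume that $z^*$ is finite. Suppose that one of the error estimates of Theorem 3 or 4 applies to $f(x,\cdot)$ for every $x\in X$, with right side at most $\varepsilon_n$. Then*
$$z^*\le z_{n+1}^*\le z_n^*\le z^*+\varepsilon_n,$$
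*and every optimal solution of $(P_n)$ is $\varepsilon_n$-optimal for $(P)$.*

**Proof.** Take infima in $\mathbf Ef(x,\xi)\le UB_{n+1}(x)\le UB_n(x)\le\mathbf Ef(x,\xi)+\varepsilon_n$. If $x_n^*$ solves $(P_n)$, then $\mathbf Ef(x_n^*,\xi)\le z_n^*\le z^*+\varepsilon_n$. ■

Consider a two-stage linear program with bounded $X$, randomness only in the right-hand side and technology matrix, and recourse finite on $X\times\Xi$. The functions $f(x,\cdot)$ are then uniformly Lipschitz. For fixed $d$, accuracy $\varepsilon$ is guaranteed with $O(\varepsilon^{-d})$ scenarios, whereas the worst-case guarantee for $EM_n$ requires order $\varepsilon^{-2d}$. If $\xi$ has a bounded density, $O(\varepsilon^{-d/2})$ scenarios suffice.

## 6 Summary

We constructed nonincreasing sequences of moment-based upper bounds on simplices and hyper-rectangles that need no more moments or function values than those of Dokov and Morton. In fixed dimension, the worst-case error falls from order $n^{-1/2}$ to $n^{-1}$ for Lipschitz convex functions. It falls from order $n^{-1}$ to $n^{-2}$ when the gradient is Lipschitz. It is also $O(n^{-2})$ for every convex function when the density is bounded. On the standard simplex and the cube, the first two estimates are optimal in both $n$ and $d$, up to absolute constants, among all bounds using the same moments. For smooth functions on the standard simplex, the least worst-case error of a rule of degree $n$ is asymptotic to $2\jmath^2/((d+1)n^2)$.
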